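\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=2cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Stable}{P_{\textup{stab}}}
\newcommand{\Part}{P_{\textup{part}}}
\newcommand{\Mat}{P_{\textup{matsui}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the distance between Matsui polytopes\\ and faces of stable set polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matsui polytopes are 0/1-polytopes whose non-adjacency relation is NP-complete.
Maksimenko proved that none of them, apart from a segment, is affinely equivalent to a face of a stable set polytope.
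We show how far this theorem extends.
In every dimension $d\ge5$ the least Banach--Mazur distance between a Matsui polytope and such a face is exactly~$2$; in dimensions $3$ and $4$ it is smaller.
The free sum of any Matsui polytope with itself is within distance $5/2$ of such a face.
The theorem remains true for vertex figures of these faces, even up to combinatorial equivalence, but it fails for edge figures in every dimension $d\ge3$.
Finally, we construct a second family with NP-complete non-adjacency whose common faces with Matsui's family are precisely the faces of stable set polytopes.
\end{abstract}

Let $G=(V,E)$ be a graph and let $A\in\{0,1\}^{m\times n}$.
The \emph{stable set polytope} and the \emph{partition polytope} are
\begin{align*}
\Stable(G)&=\conv\{\bm x\in\{0,1\}^V \mid x_u+x_v\le1 \text{ for all } \{u,v\}\in E\},\\
\Part(A)&=\conv\{\bm x\in\{0,1\}^n \mid A\bm x=\bm 1\}.
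\end{align*}
A \emph{double covering polytope} is the convex hull of the 0/1-solutions of $A\bm x=\bm 2$, where $A$ has four ones in each row.

In 1975 Chv\'atal~\cite{Chvatal} gave a polynomial adjacency criterion for $\Stable(G)$.
In 1995 Matsui~\cite{Matsui} described double covering polytopes for which non-adjacency is NP-complete.
Maksimenko~\cite{Mak13} found the double covering polytopes among the faces of the traveling salesman, knapsack, set covering and several other polytopes, which gave one explanation for a series of hardness results.
He then showed~\cite{Mak16} that the octahedron, a double covering polytope, is not affinely equivalent to a face of any $\Stable(G)$.
In 2017 he proved the same for every Matsui polytope other than a segment~\cite{Mak17}.
This covers packing, partition and three-index assignment polytopes as well, since they are faces of stable set polytopes.

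Below we ask what remains of the last theorem when either of the words ``equivalent'' and ``face'' is relaxed.
If affine equivalence is replaced by approximation, the threshold is the factor~$2$ in all dimensions $d\ge5$ (Theorem~\ref{thm:two}).
After a Matsui polytope is doubled, the factor $5/2$ always suffices (Theorem~\ref{thm:double}).
If faces are replaced by face figures, the threshold lies between vertex figures and edge figures (Theorem~\ref{thm:figure}).
We also show that Matsui faces are not necessary for NP-completeness of non-adjacency (Theorem~\ref{thm:family}).

The lower bounds rest on the fact that a face of $\Stable(G)$ either is a parallelotope or maps onto a triangle, with vertices going to vertices.
This is a variant of the known fact that two stable sets span a cube, which is implicit in~\cite{Chvatal} and is used in~\cite{Voigt}.
The main construction replaces the central symmetry of a Matsui polytope by a symmetry of order three.
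Both constants are familiar in the plane.
The number $2$ is the Minkowski asymmetry of a triangle~\cite{GrSym}, and $5/2$ is the distance between a triangle and a parallelogram with a common centroid, found by Lassak~\cite{Lassak}.

\section{Definitions and conventions}

We write $[n]=\{1,\dots,n\}$, and $\lin X$ for the linear span of $X$.
A polytope counts as a face of itself.
A \emph{parallelotope} is a polytope affinely equivalent to a cube, possibly of dimension~$0$.
The \emph{free sum} of polytopes $P$ and $Q$ that are symmetric about the origin is
\[
P\oplus Q=\conv\bigl((P\times\{\bm 0\})\cup(\{\bm 0\}\times Q)\bigr).
\]
A \emph{symmetric bipyramid} is a polytope affinely equivalent to some $[-1,1]\oplus Q$.
We put
\[
D_d=[-1,1]\oplus[-1,1]^{d-1}.
\]

\begin{definition}
A \emph{stable face} is a polytope affinely equivalent to a nonempty face of $\Stable(G)$ for some graph $G$. The size of $G$ is not restricted.
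\end{definition}

\begin{property}\label{prop:closure}
Parallelotopes are stable faces: take a graph without edges.
A nonempty $\Part(A)$ is a stable face: join two columns whenever they have a one in a common row, and make the inequalities $A\bm x\le\bm 1$ tight.
A pyramid over a stable face is a stable face: add to $G$ a vertex adjacent to all the others.
\end{property}

\begin{definition}
Let $P$ and $Q$ be polytopes of equal dimension.
Their \emph{Banach--Mazur distance} $\dist(P,Q)$ is the least $\lambda\ge1$ such that
\[
P'\subseteq Q\subseteq\lambda P'+\bm t
\]
for some polytope $P'$ affinely equivalent to $P$ and some vector $\bm t$.
We put
\[
\delta(P)=\min\{\dist(P,F)\mid F\text{ is a stable face},\ \dim F=\dim P\}.
\]
\end{definition}

The minimum exists because there are finitely many affine types of 0/1-polytopes in each dimension.
Thus $P$ is a stable face if and only if $\delta(P)=1$.
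If $P$ and $Q$ are both symmetric about the origin, we may assume that $P'$ is a linear image of $P$ and that $\bm t=\bm 0$: average each inclusion with its reflection.
In this case the distance is also preserved by polarity.

Two distinct vertices of a polytope are \emph{opposite} if no proper face contains both.
This is a combinatorial notion.
In a centrally symmetric polytope of positive dimension, every vertex is opposite to its mirror image.

For a face $H$ of a polytope $F$, the \emph{face figure} $F/H$ is a polytope whose face lattice is the interval $[H,F]$ in the face lattice of $F$.
It is a \emph{vertex figure} or an \emph{edge figure} when $H$ is a vertex or an edge.
We use the following standard way to compute it.

\begin{property}\label{prop:figure}
Let $F$ lie in a hyperplane that misses the origin, and let $\pi$ be a linear map on $\lin F$ with kernel $\lin H$.
If the images of all vertices outside $H$ have first coordinate $1$, then their convex hull is $F/H$.
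\end{property}

\section{Matsui polytopes}

We use the description from~\cite{Mak17}.
Let $A\in\{0,1\}^{m\times n}$, $m\ge1$, have three ones in each row.
The \emph{Matsui polytope} $\Mat(A)$ is the convex hull of the 0/1-vectors with coordinates $y_1,y_2,y_3$ and $x_j,\bar x_j,x'_j$, $j\in[n]$, that satisfy
\begin{equation}\label{eq:matsui}
x_j+\bar x_j=1,\qquad
y_1+y_2+x'_j+\bar x_j=2,\qquad
y_3+x_i+x'_j+x'_k=2.
\end{equation}
The first two equations are imposed for every $j\in[n]$.
The third is imposed once for every row of $A$, where $i,j,k$ are the columns of its ones.

All coordinates are affine functions of $(y_1,y_2,y_3,\bm x)$.
Considering the three values of $y_1+y_2$, we find that in these coordinates the vertices are $\bm 0$, $\bm 1$ and
\begin{equation}\label{eq:base}
(y,\,1-y,\,1,\,\bm z),\qquad (y,\,1-y,\,0,\,\bm 1-\bm z),
\end{equation}
where $y\in\{0,1\}$ and $\bm z$ is a vertex of $\Part(A)$.
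This gives the following description.

\begin{property}\label{prop:bipyr}
If $\Part(A)$ is empty, then $\Mat(A)$ is a segment.
Otherwise it is a symmetric bipyramid of dimension $d=\dim\Part(A)+3$, with apexes $\bm 0$, $\bm 1$ and base spanned by~\eqref{eq:base}.
\end{property}

If $\Part(A)$ is a parallelotope, then $\bm 1-\Part(A)$ is a translate of it.
The base is then a parallelotope, and $\Mat(A)$ is affinely equivalent to $D_d$.
In particular, $D_3$ and $D_4$ are the only Matsui polytopes of dimensions $3$ and $4$.

Every $D_d$ with $d\ge3$ arises in this way.
Indeed, the system
\begin{equation}\label{eq:zero}
g_1+g_2+g_3=g_1+g_2+g_4=g_1+g_3+g_4=1
\end{equation}
has the unique 0/1-solution $(1,0,0,0)$.
Adding $d-3$ equations $g_2+p_i+q_i=1$, with new variables $p_i,q_i$, produces a cube of dimension $d-3$.

The theorem of~\cite{Mak17} says that $\delta(P)>1$ for every Matsui polytope $P$ other than a segment.
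Our first result replaces $1$ by the best possible constant for $d\ge5$.

\begin{theorem}\label{thm:two}
Let $P$ be a Matsui polytope of dimension $d$.
If $d\ge5$, then $\delta(P)\ge2$, and equality holds for $P=D_d$.
If $d\in\{3,4\}$, then $2-\frac1{d-1}\le\delta(P)<2$.
\end{theorem}

The polytopes $D_d$ are the simplest members of the family.
However, every member comes close to this bound once it is doubled.

\begin{theorem}\label{thm:double}
Let $P$ be a Matsui polytope $\Mat(A)$ other than a segment, translated so that its center is the origin. Then
\[
2\le\delta(P\oplus P)\le 5/2.
\]
The upper bound is given by an explicit partition polytope with $O(m+n)$ variables and equations.
\end{theorem}

\begin{remark}
Parallelotopes do not suffice for this.
Suppose that $\Part(A)$ is a simplex with $k$ vertices; for example, add a slack variable to each edge inequality of a complete graph.
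Then $P$ is the unit ball of the norm $|h|+\max\{|y|,\|\bm\xi\|_1\}$, where $h,y\in\R$ and $\bm\xi\in\R^k$.
So $\ell_1^k$ is the range of a projection of norm one in the space with unit ball $P\oplus P$.
The distance from $P\oplus P$ to a parallelotope is therefore at least the projection constant of $\ell_1^k$, which has order $\sqrt k$~\cite{GrProj}.
\end{remark}

\begin{remark}
We do not know whether $\delta(P)$ itself is bounded over all Matsui polytopes.
\end{remark}

Next we pass from faces to face figures.

\begin{theorem}\label{thm:figure}
\textup{(a)} No Matsui polytope other than a segment is combinatorially equivalent to a stable face or to a vertex figure of a stable face.

\textup{(b)} For every $d\ge3$, the Matsui polytope $D_d$ is an edge figure of a partition polytope.

\textup{(c)} Every Matsui polytope of dimension $d$ is a face figure $F/H$ of a partition polytope $F$, with $\dim F=2d$ and $\dim H=d-1$.
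\end{theorem}

Every stable face is affinely equivalent to a face of a Matsui polytope~\cite{Mak17}.
The last result shows that a family with NP-complete non-adjacency need not share any other face with Matsui's family.

\begin{theorem}\label{thm:family}
There is a family of 0/1-polytopes $R(A)$, with vertex sets recognizable in polynomial time, that has the following properties.

\textup{(a)} Its non-adjacency relation is NP-complete.

\textup{(b)} No Matsui polytope other than a segment is combinatorially equivalent to a face of any $R(A)$.

\textup{(c)} A nonempty polytope is affinely equivalent both to a face of some $R(A)$ and to a face of some Matsui polytope if and only if it is a stable face.
\end{theorem}

\section{Proof of Theorem \ref{thm:two}}

We treat separately the stable faces that are parallelotopes and those that are not.

\begin{lemma}\label{lem:triangle}
Let $F$ be a stable face that is not a parallelotope.
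Then there are nonconstant affine functions $\alpha,\beta,\gamma$ on $F$, with values in $\{0,1\}$ at the vertices, such that $\alpha+\beta+\gamma=1$.
\end{lemma}

\begin{proof}
We may assume that $F$ is a face of $\Stable(G)$.
Let $U$ be the set of those $u\in V$ for which $x_u$ is not constant on $F$.
If the induced subgraph $G[U]$ has an edge $\{u,v\}$ such that $x_u+x_v$ is not identically $1$ on $F$, take the functions $x_u$, $x_v$ and $1-x_u-x_v$.

Suppose that there is no such edge.
Then $G[U]$ is bipartite, since any vertex of $F$ gives a proper $2$-coloring of it.
Define a face $F'$ of $\Stable(G)$ by fixing the coordinates outside $U$ at their values on $F$ and requiring $x_u+x_v=1$ for all edges of $G[U]$.
No element of $U$ has a neighbor whose coordinate is fixed at $1$.
Hence the vertices of $F'$ are obtained by choosing, independently in each component of $G[U]$, one of its two color classes.
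(For an isolated vertex, one class is empty.)
So $F'$ is a parallelotope with one direction for each component.

On every proper face of $F'$ some coordinate from $U$ is constant.
Since $F$ is a face of $F'$, it follows that $F=F'$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:noncube}
Let $F$ be a stable face that is not a parallelotope, and let $P$ be a centrally symmetric polytope of the same dimension. Then $\dist(P,F)\ge2$.
\end{lemma}

\begin{proof}
Let $P'\subseteq F\subseteq\lambda P'+\bm t$.
Denote the centers of the inner and outer polytopes by $\bm o$ and $\bm o'$; both lie in the affine hull of $F$.
For $\varphi\in\{\alpha,\beta,\gamma\}$, let $r_\varphi$ be half the length of the interval $\varphi(P')$.
Since $\varphi\ge0$ on $P'$, we have $r_\varphi\le\varphi(\bm o)$.
Since $\varphi$ takes the value $1$ on $F$,
\[
1\le\varphi(\bm o')+\lambda r_\varphi\le\varphi(\bm o')+\lambda\varphi(\bm o).
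\]
The sum of these three inequalities is $3\le1+\lambda$.
\end{proof}

\begin{lemma}\label{lem:cube}
Let $P$ be a symmetric bipyramid and $Q$ a parallelotope, both of dimension $d\ge3$.
Then $\dist(P,Q)\ge2-\frac1{d-1}$. If $d\ge5$, then $\dist(P,Q)\ge2$.
\end{lemma}

\begin{proof}
Let $P\subseteq Q\subseteq\lambda P$, with both centers at the origin.
Let $\bm p$ be an apex of $P$, and let $h$ be the linear function that vanishes on the base and has $h(\bm p)=1$.
The norm with unit ball $P$ satisfies
\[
\|\bm q\|=|h(\bm q)|+\|\bm q-h(\bm q)\bm p\|.
\]
Write $Q=\{\sum_k\xi_k\bm e_k \mid -1\le\xi_k\le1\}$, choosing the signs of the basis vectors so that $m_k=h(\bm e_k)\ge0$.
Since $P\subseteq Q$, the coordinate functions satisfy $|\xi_k(\bm q)|\le\|\bm q\|$.

Put $t_k=\xi_k(\bm p)\in[-1,1]$ and $S=\sum_k m_k$.
From $h(\bm p)=1$ we get $\sum_k m_kt_k=1$, that is,
\begin{equation}\label{eq:sum}
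\sum_{k=1}^d m_k(1-t_k)=S-1.
\end{equation}
All terms on the left are nonnegative, so $S\ge1$.

For every vertex $\bm q$ of $Q$ and every $k$,
\[
\lambda\ge\|\bm q\|\ge|h(\bm q)|+|\xi_k(\bm q)-h(\bm q)t_k|.
\]
Apply this to $\bm q=\sum_j\bm e_j$ and to $\bm q=\sum_j\bm e_j-2\bm e_k$.
With $u_k=S-2m_k$, we obtain
\begin{equation}\label{eq:two}
S(1-t_k)\le\lambda-1,\qquad u_k(1+t_k)\le\lambda-1.
\end{equation}

Choose $k$ with $m_k\le S/d$. Then $u_k\ge(d-2)/d$, and~\eqref{eq:two} gives
\[
2\le(\lambda-1)\Bigl(\frac1S+\frac1{u_k}\Bigr)\le(\lambda-1)\,\frac{2d-2}{d-2}.
\]
This is the first claim.

Now let $d\ge5$ and suppose that $\lambda<2$.
At most three indices have $m_k>S/4$, so at least two have $m_k\le S/4$.
Consider any index $k$ of the latter kind; it has $u_k\ge S/2$.
The first inequality in~\eqref{eq:two} gives $t_k>0$.
The second then gives $u_k<1$ and $1-t_k>2-1/u_k$.
In particular, $m_k=(S-u_k)/2>0$. Therefore
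\[
m_k(1-t_k)>\frac{(S-u_k)(2u_k-1)}{2u_k}
=\frac{S-1}{2}+\frac{(1-u_k)(2u_k-S)}{2u_k}\ge\frac{S-1}{2}.
\]
Two such terms together exceed $S-1$, which contradicts~\eqref{eq:sum}.
\end{proof}

Property~\ref{prop:bipyr} and Lemmas~\ref{lem:noncube} and~\ref{lem:cube} give both lower bounds of the theorem.
The inclusions $D_d\subseteq[-1,1]^d\subseteq2D_d$ give $\delta(D_d)\le2$.
It remains to treat the two exceptional polytopes.

\begin{lemma}
For $d\in\{3,4\}$ we have $\dist(D_d,[-1,1]^d)<2$.
\end{lemma}

\begin{proof}
We pass to polars. The polar of $D_4$ is linearly equivalent to
\[
K=\{(h,\bm y,z)\in\R\times\R^2\times\R \mid |h|\le1,\ \|\bm y\|_\infty+|z|\le1\}.
\]
Up to sign, its vertices are $(1,\bm 0,\pm1)$ and $(1,\bm y,0)$ with $\bm y\in\{-1,1\}^2$.
It suffices to find a basis contained in $K$ in which each of these vertices has $\ell_1$-norm less than $2$.

Put $\bm y_1=(-1,-1)$, $\bm y_2=(1,-\frac14)$, $\bm y_3=(-\frac14,1)$.
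For small $\eta\ge0$, take the basis
\[
\bm u_k=(1,\,(1-\eta)\bm y_k,\,-\eta)\quad(k=1,2,3),\qquad \bm u_4=(\eta,\bm 0,1).
\]
For $\eta=0$ the four vertices $(1,\bm y,0)$ have the coordinates
\[
(1,0,0,0),\quad \tfrac1{11}(-5,8,8,0),\quad \tfrac1{55}(15,64,-24,0),\quad \tfrac1{55}(15,-24,64,0).
\]
Their $\ell_1$-norms are at most $21/11$.
This settles $d=3$, since the section $z=0$ of $K$ is linearly equivalent to the polar of $D_3$.

By continuity, these four norms stay below $2$ for small $\eta>0$.
Put $\bm u=\frac1{11}(3\bm u_1+4\bm u_2+4\bm u_3)=(1,\bm 0,-\eta)$. Then
\[
(1,\bm 0,1)=\frac{(1-\eta)\bm u+(1+\eta)\bm u_4}{1+\eta^2},\qquad
(1,\bm 0,-1)=\frac{(1+\eta)\bm u-(1-\eta)\bm u_4}{1+\eta^2}.
\]
Both have $\ell_1$-norm $2/(1+\eta^2)<2$.
\end{proof}

For $d=3$ the exact distance to the cube is $9/5$~\cite{KV}, so Lemma~\ref{lem:noncube} gives $\delta(D_3)=9/5$.

\section{Proof of Theorem \ref{thm:double}}\label{sec:double}

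The polytope $P\oplus P$ is a symmetric bipyramid of dimension at least $6$.
So the lower bound follows from Lemmas~\ref{lem:noncube} and~\ref{lem:cube}.

For the upper bound we first write $P$ as a twisted prism, the construction that Hansen~\cite{Hansen} applied to stable set polytopes.
For a 0/1-matrix $B$, put
\[
T(B)=\conv\{\pm(1,\bm z)\mid \bm z\in\Part(B)\}.
\]

\begin{lemma}\label{lem:twist}
The polytope $\Mat(A)$ is affinely equivalent to $T(B)$ for a matrix $B$ that has three ones in each row and $O(m+n)$ rows and columns.
\end{lemma}

\begin{proof}
The polytope $\Mat(A)$ is the convex hull of its face $y_3=1$ and the mirror image of that face.
Its center does not lie in the hyperplane $y_3=1$.
So it is enough to show that this face is affinely equivalent to a suitable $\Part(B)$.

On this face $y_1+y_2\ge1$.
Put $s=y_1+y_2-1$, $p=1-y_1$ and $q=1-y_2$.
By~\eqref{eq:matsui}, the vertices of the face correspond exactly to the 0/1-solutions of
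\[
s+p+q=1,\qquad x_j+\bar x_j=1,\qquad s+x'_j+\bar x_j=1,\qquad x_i+x'_j+x'_k=1.
\]
Append the system~\eqref{eq:zero}, and add its variable $g_2$, which equals $0$, to each equation with two terms.
\end{proof}

The polytope $T(B)$ is spanned by two copies of $\Part(B)$, and corresponding points of the copies have a constant sum.
We now arrange three copies with a constant sum, and obtain a partition polytope.

Let $B$ be any 0/1-matrix with three ones in each row.
For a row $\rho$, denote the columns of its ones by $\rho(r)$, $r\in\Z_3$.
Introduce variables $t^r$, $a^r_j$, $b^r_j$ and $f_\rho$, where $r\in\Z_3$, $j$ is a column and $\rho$ is a row.
Let $W(B)$ be the partition polytope defined by
\begin{gather}
t^0+t^1+t^2=1,\qquad a_j^0+a_j^1+a_j^2=1,\qquad t^r+a_j^r+b_j^r=1,\label{eq:W1}\\
f_\rho+a^{r+1}_{\rho(r+2)}+b^{r+2}_{\rho(r+1)}=1\label{eq:W2}
\end{gather}
for all $r$, $j$ and $\rho$.

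\begin{lemma}\label{lem:W}
The vertices of $W(B)$ are the vectors $\bm w_i(\bm z)$, where $i\in\Z_3$ and $\bm z$ is a vertex of $\Part(B)$, given by
\begin{align*}
(t^i,t^{i+1},t^{i+2})&=(1,0,0), & (a_j^i,a_j^{i+1},a_j^{i+2})&=(0,\,z_j,\,1-z_j),\\
f_\rho&=z_{\rho(i)}, & (b_j^i,b_j^{i+1},b_j^{i+2})&=(0,\,1-z_j,\,z_j).
\end{align*}
They satisfy
\begin{equation}\label{eq:three}
\bm w_0(\bm z)+\bm w_1(\bm z)+\bm w_2(\bm z)=\bm 1.
\end{equation}
\end{lemma}

\begin{proof}
In a 0/1-solution of~\eqref{eq:W1}, exactly one $t^i$ equals $1$.
Then $a^i_j=b^i_j=0$, and the remaining variables $a$ and $b$ have the stated form, with an arbitrary 0/1-vector $\bm z$.
For $r=i+1$ and for $r=i+2$, equation~\eqref{eq:W2} reads $f_\rho+(1-z_{\rho(i)})=1$.
For $r=i$ it reads $f_\rho+z_{\rho(i+2)}+z_{\rho(i+1)}=1$.
Together these say exactly that $f_\rho=z_{\rho(i)}$ and $B\bm z=\bm 1$.

In~\eqref{eq:three}, the coordinates $t$, $a$ and $b$ sum to $1$ by the formulas above.
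The coordinate $f_\rho$ sums to $z_{\rho(0)}+z_{\rho(1)}+z_{\rho(2)}=1$.
\end{proof}

By Lemma~\ref{lem:twist} we may take $P=T(B)$.
Put $X=\lin P$ and $W'=W(B)-\frac13\bm 1$.
The coordinates of $\bm w_i(\bm z)$ are affine in $\bm z$, so there are linear maps $L_0,L_1,L_2$ on $X$ with
\[
L_i(1,\bm z)=\bm w_i(\bm z)-\tfrac13\bm 1.
\]
By~\eqref{eq:three}, $L_0+L_1+L_2=0$.

Suppose that $L_1(h,\bm z)+L_2(h',\bm z')=\bm 0$.
The coordinates $t^0$ and $t^1$ give $h=h'=0$.
The coordinate $a_j^2$ then gives $z_j=0$, and the coordinate $b_j^1$ gives $z'_j=0$.
It follows that the linear map
\[
\Phi(\bm u,\bm v)=\tfrac12L_0\bm u+\tfrac13(L_1-L_2)\bm v
=L_1\bigl(-\tfrac12\bm u+\tfrac13\bm v\bigr)+L_2\bigl(-\tfrac12\bm u-\tfrac13\bm v\bigr)
\]
is injective on $X\times X$. We claim that
\begin{equation}\label{eq:sandwich}
\Phi(P\oplus P)\subseteq W'\subseteq\tfrac52\,\Phi(P\oplus P).
\end{equation}

Let $\bm v=(1,\bm z)$, where $\bm z$ is a vertex of $\Part(B)$.
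The points $L_i\bm v$ and their average $\bm 0$ belong to $W'$. Hence so do
\begin{align*}
\Phi(\bm v,\bm 0)&=\tfrac12L_0\bm v, &
\Phi(-\bm v,\bm 0)&=\tfrac12L_1\bm v+\tfrac12L_2\bm v,\\
\Phi(\bm 0,\bm v)&=\tfrac13L_0\bm v+\tfrac23L_1\bm v, &
\Phi(\bm 0,-\bm v)&=\tfrac13L_0\bm v+\tfrac23L_2\bm v.
\end{align*}
This proves the first inclusion.
The second holds because the vertices of $W'$ are
\[
L_0\bm v=\Phi(2\bm v,\bm 0),\qquad
L_1\bm v=\Phi(-\bm v,\tfrac32\bm v),\qquad
L_2\bm v=\Phi(-\bm v,-\tfrac32\bm v).
\]
By Property~\ref{prop:closure}, $W(B)$ is a stable face, so~\eqref{eq:sandwich} completes the proof.

\section{Proof of Theorem \ref{thm:figure}}

\begin{lemma}\label{lem:opposite}
A stable face with a pair of opposite vertices is a parallelotope.
If $F$ is a stable face of dimension at least $2$ and every vertex of the vertex figure $F/\bm v$ has an opposite, then $F/\bm v$ is combinatorially a cube.
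\end{lemma}

\begin{proof}
Suppose that a stable face is not a parallelotope.
For any two of its vertices, one of the three functions of Lemma~\ref{lem:triangle} vanishes at both.
The zero set of that function is a proper face, so the two vertices are not opposite.
This proves the first statement.

We turn to the second.
If $F$ is a parallelotope, then $F/\bm v$ is a simplex, and a simplex with opposite vertices is a segment.
Otherwise take $\alpha,\beta,\gamma$ from Lemma~\ref{lem:triangle}, named so that $\alpha(\bm v)=1$.

The vertices of $F/\bm v$ correspond to the neighbors of $\bm v$.
So for each neighbor $\bm u$ there is a neighbor $\bm u'$ such that no proper face of $F$ contains $\bm v$, $\bm u$ and $\bm u'$.
The proper faces $\beta=0$ and $\gamma=0$ contain $\bm v$. Therefore
\[
\beta(\bm u)+\beta(\bm u')\ge1,\qquad \gamma(\bm u)+\gamma(\bm u')\ge1,
\]
which forces $\alpha(\bm u)=\alpha(\bm u')=0$.

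The face $\alpha=1$ thus contains $\bm v$ but none of its neighbors, and so it equals $\{\bm v\}$.
Hence $F$ is a pyramid with apex $\bm v$ over the face $\alpha=0$.
This base is a stable face combinatorially equivalent to $F/\bm v$.
By the first statement it is a parallelotope.
\end{proof}

\textbf{(a)}
Every vertex of a Matsui polytope has an opposite.
A bipyramid of dimension at least $3$ has a triangular face, so it is not combinatorially a cube.
It remains to apply Lemma~\ref{lem:opposite}.

\medskip
\textbf{(b)}
Let $F$ be the convex hull of all tuples $(M^1,\dots,M^{d-1})$ of $3\times3$ permutation matrices that have the same main diagonal.
This is a partition polytope: the matrices share the three diagonal variables, and each row and column of each matrix sums to $1$.

A $3\times3$ permutation matrix is determined by its diagonal, unless the diagonal is zero and the permutation is one of the two $3$-cycles.
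So $F$ has four vertices that repeat the identity or one transposition, and $2^{d-1}$ vertices made of $3$-cycles.
The face $H$ given by $M_{33}=1$ is the edge between the identity and the transposition $(1\,2)$.

Let $\pi$ send a tuple to the vector consisting of $M^1_{13}+M^1_{23}$, followed by the pairs $(M^l_{13},M^l_{31})$, $l\in[d-1]$.
It vanishes on $H$.
For a tuple in $\lin F$, all row and column sums equal one number $s$, and hence
\[
M^l_{13}+M^l_{23}=M^l_{31}+M^l_{32}=s-M_{33}\qquad\text{for all } l.
\]
If $\pi$ vanishes on the tuple, then these four entries vanish for every $l$.
Then $M^l_{12}=M^l_{21}=s-M_{11}$, $M_{22}=M_{11}$ and $M_{33}=s$, so the tuple belongs to $\lin H$.
Thus the kernel of $\pi$ on $\lin F$ is $\lin H$.

The image of each vertex outside $H$ has first coordinate $1$.
For the transposition $(1\,3)$ all the pairs are $(1,1)$, and for $(2\,3)$ they are all $(0,0)$.
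For the tuples of $3$-cycles, each pair is independently $(1,0)$ or $(0,1)$.
These points span a symmetric bipyramid over a $(d-1)$-cube.
By Property~\ref{prop:figure}, $F/H$ is $D_d$.

\medskip
\textbf{(c)}
Write the given polytope as $T(B)$ by Lemma~\ref{lem:twist}, and let $F=W(B)$.
The proof of~\eqref{eq:sandwich} uses only that $\Part(B)$ is nonempty, and it shows that $\dim F=2d$.
Let $H$ be the face $t^0=1$.
It is affinely equivalent to $\Part(B)$, so $\dim H=d-1$.

The linear map
\[
\pi=\bigl(t^1+t^2,\ t^1-t^2,\ (b^0_j-t^2)_j\bigr)
\]
sends $\bm w_0(\bm z)$ to $\bm 0$, $\bm w_1(\bm z)$ to $(1,1,\bm z)$, and $\bm w_2(\bm z)$ to $(1,-1,-\bm z)$.
It maps the $(2d+1)$-dimensional space $\lin F$ onto a space of dimension $d+1$.
Its kernel therefore has dimension $d$ and equals $\lin H$.
By Property~\ref{prop:figure}, $F/H$ is $T(B)$.

\section{Proof of Theorem \ref{thm:family}}

We follow Matsui's idea of adding the vertices $\bm 0$ and $\bm 1$, but apply it to the polytope of Section~\ref{sec:double}.
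For a matrix $A$ with three ones in each row, put
\[
R(A)=\conv\bigl(W(A)\cup\{\bm 0,\bm 1\}\bigr).
\]
Its vertices other than $\bm 0$ and $\bm 1$ are recognized by checking~\eqref{eq:W1} and~\eqref{eq:W2}.

If $\Part(A)$ is empty, then $R(A)$ is the segment $[\bm 0,\bm 1]$.
Otherwise this segment crosses the hyperplane $t^0+t^1+t^2=1$, which contains $W(A)$, at the point $\frac13\bm 1$.
By~\eqref{eq:three}, this point is the average of all vertices of $W(A)$, so it is relatively interior.
Thus $R(A)$ is a bipyramid over $W(A)$, with opposite apexes $\bm 0$ and $\bm 1$.

\medskip
\textbf{(a)}
The vertices $\bm 0$ and $\bm 1$ are non-adjacent if and only if $\Part(A)$ is nonempty.
Deciding the latter is the one-in-three satisfiability problem without negations, which is NP-complete~\cite{GJ}.
Non-adjacency belongs to NP by Carath\'eodory's theorem, as for every family with polynomially recognizable vertices~\cite{Mak17}.

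\medskip
\textbf{(b)}
We may assume that $\Part(A)$ is nonempty.
The nonempty proper faces of $R(A)$ are the apexes, the proper faces of $W(A)$, and pyramids over those faces.
By Property~\ref{prop:closure} all of them are stable faces, so Theorem~\ref{thm:figure}(a) applies to them.

It remains to consider $R(A)$ itself.
A vertex of $W(A)$ is adjacent to both apexes.
It also shares a proper face $t^r=0$ with any other vertex of $W(A)$.
So it has no opposite, and $R(A)$ is not combinatorially equivalent to any centrally symmetric polytope.

\medskip
\textbf{(c)}
Every stable face is affinely equivalent to a face of some $\Stable(G)$ in which $G$ has an edge.
Adding a slack variable for each edge turns $\Stable(G)$ into a polytope $\Part(A)$ with three ones in each row of $A$, as in~\cite{Mak17}.
By~\eqref{eq:base}, $\Part(A)$ is affinely equivalent to the face $y_1=0$, $y_2=y_3=1$ of $\Mat(A)$.
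It is also affinely equivalent to the proper face $t^0=1$ of $W(A)$, which is a face of $R(A)$.
So every stable face is a common face of the two families.

Conversely, a face of $R(A)$ that is not a stable face must be the whole bipyramid.
The bipyramid has a pair of opposite vertices but is not centrally symmetric.
We show that no face of a Matsui polytope has both properties.

Let $\bm u$ and $\bm v$ be vertices of a Matsui polytope.
Fixing all coordinates in which they agree defines a face.
The map $\bm w\mapsto\bm u+\bm v-\bm w$ sends the vertices of this face to 0/1-vectors, and it preserves both the fixed coordinates and the equations~\eqref{eq:matsui}.
Hence the face is symmetric about $(\bm u+\bm v)/2$, and so it is the smallest face containing $\bm u$ and $\bm v$.
Therefore every face with a pair of opposite vertices is centrally symmetric, which completes the proof.

\end{document}
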